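# How Many Images Can One Circular Filter Restore?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A translation restorer undoes an unknown circular shift by locating the largest output of an equivariant network. Wang, Yu and Gao proved that every finite aperiodic image dataset has a restorer, using a deep network with one channel for each image. This paper determines the capacity of the smallest restorer, a single circular filter. For stationary Gaussian images with $N$ pixels and $P$ channels, the existence of a filter restoring $S$ images has a sharp threshold at
$$S=\frac{P(N-1)}{\delta_N},\qquad \delta_N=2\ln N-3\ln\ln N+3-\ln(16\pi)+o(1),$$
where $\delta_N$ is an explicit Gaussian integral. The relative width of the transition is polynomially small in $PN$, uniformly in $N$ and $P$. For white images, the same law holds for local kernels and for other finite groups, with the number of free weights in the numerator.

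## 1 Introduction

Convolutional classifiers can lose much of their accuracy when their inputs are shifted. Wang, Yu and Gao [22] address this by placing a restorer in front of the classifier. An equivariant network is trained so that its output peaks at position $0$ on every image of the dataset. On a shifted image the peak moves by the same shift, which can then be undone.

Their existence theorem uses $S$ channels to restore $S$ images, so that each image has its own filter. It leaves open how much one filter can do. That question is the analogue for restorers of Cover's question about the perceptron [7], with a difference that makes it harder. Each image imposes $N-1$ inequalities on the filter, and all of them are built from the same pixels. For grayscale images, the constraint matrix has about $SN^2$ entries but contains only $SN$ random numbers.

In this paper we answer the question for Gaussian images. A filter with $D$ free weights restores $D/\delta_N$ images, and no more, up to a small relative error. The same value would be obtained if all entries of the constraint matrix were independent. Thus the dependence created by weight sharing neither raises nor lowers the capacity. For full-size filters the error is polynomially small, so the theorem determines every logarithmic correction to the leading term $D/(2\ln N)$.

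In Section 3 we define one-layer restorers and compute $\delta_N$. In Section 4 we prove the threshold for finite groups, see Theorem 4.4. Its error term involves only $N$, $D$ and the average autocorrelation of the admissible filters. In Section 5 we apply it to full filters, local kernels, and translations combined with rotations. The supporting results are proved in the appendices.

## 2 Related works

The restorer of [22] is a learned canonicalization in the sense of Kaba et al. [14]. Linear filters designed to peak at the origin on a training set are classical in optical pattern recognition [16]. We know of no sharp capacity theorem in either setting.

Cover [7] showed that a perceptron with $D$ weights stores $2D$ random labels. Gardner [10] and Nadal and Rau [18] treated biased and multi-class labels by the methods of statistical physics. Farrell et al. [9] proved that the capacity of an *invariant* linear readout is determined by the subspace fixed by the group. A restorer uses only the orthogonal complement of that subspace, and their reduction to Cover's theorem does not apply. Dirksen, Finke and Geuchen [8] bound the size of invariant networks that interpolate a given dataset.

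The closest result with a growing number of competing scores is due to Barnfield et al. [3], see also [11]. They prove that a $d\times d$ linear associative memory retrieves $n$ associations at the threshold $d^2\sim2n\ln n$. That theorem concerns a different ensemble and gives the leading order.

For matrices with independent Gaussian entries, the value $D/\delta_N$ follows from conic geometry [12, 1], and such thresholds extend to other matrices with independent entries [20]. Mallory, Huang and Austern [17] extend Gordon's comparison to covariances that are sums of $M$ Kronecker products, at the cost of a factor $2^M$. Their universality theorem concerns dependent blocks of fixed size. Here a dependent block can have as many rows as there are unknowns, and every Fourier mode contributes its own covariance term.

Our proof does not use Gordon's inequality. It borrows the leave-one-out viewpoint of the cavity method [21], the concentration of overlaps of Lipschitz maps [13], Gaussian interpolation with summable derivatives [6], the second-order Stein identity [19, 4], and a block decomposition from compressed sensing [5].

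## 3 One-layer restorers

### 3.1 Filters

Let a finite group $G$ of order $N\ge2$ act on $\mathbb R^n$ by orthogonal maps $T^g$. We label its elements $0,\dots,N-1$, with $0$ the identity. The main case is the group of circular translations of a grid with $N$ pixels, acting on $\mathbb R^{P\times N}$. In that case, by [22, Corollary 3.6], an equivariant affine layer with one output channel computes the scores $\langle T^gw,X\rangle$, $g\in G$, plus a common bias.

**Definition 3.1 (Restoring filter).** A filter $w\in\mathbb R^n$ *restores* $X_1,\dots,X_S$ if
$$\langle w,X_s\rangle>\langle T^gw,X_s\rangle\qquad\text{for all $s$ and all $g\neq0$.}$$

The scores of $T^hX_s$ then have their unique maximum at $h$. We require strict inequalities because a tie does not identify the shift. A bias and a ReLU do not change which datasets can be restored: they cannot create a strict maximum, and a large bias preserves one.

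Adding a $G$-invariant vector to $w$ changes all scores by the same amount. We therefore remove such components.

**Definition 3.2 (Filter space).** A *filter space* is a subspace $W\subset\mathbb R^n$ of dimension $D\ge1$ that is orthogonal to all $G$-invariant vectors. With $\Pi$ the orthogonal projection onto $W$, its *defect* is
$$\Delta=\max_{g\ne0}\left|\frac{\operatorname{tr}(\Pi T^g)}{D}+\frac1{N-1}\right|.$$

The number $\operatorname{tr}(\Pi T^g)/D$ is the mean of $\langle w,T^gw\rangle$ over the unit sphere of $W$. These means sum to $-1$ over $g\ne0$, so $\Delta$ measures how far they are from being equal. Full-size circular filters have $\Delta=0$.

### 3.2 The peak cone

Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb R^N$. The *peak cone* and its polar are
$$\mathcal C=\{y:\ y_0\ge y_g\text{ for all }g\},\qquad \mathcal C^\circ=\Big\{\sum_{g\neq0}\nu_g(e_g-e_0):\ \nu_g\ge0\Big\}.$$

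**Definition 3.3 (Cost of an image).** The *statistical dimension* of a closed convex cone $\mathcal K$ is $\delta(\mathcal K)=\mathbb E|\operatorname{proj}_{\mathcal K}Z|^2$, where $Z$ is standard Gaussian and $|\cdot|$ is the Euclidean norm. We put
$$\delta_N=\delta(\mathcal C^\circ)=\mathbb E\operatorname{dist}^2(Z,\mathcal C)=\mathbb E\min_{t\in\mathbb R}\Big[(t-Z_0)^2+\sum_{g\ne0}(Z_g-t)_+^2\Big].\tag{1}$$

**Proposition 3.4.** *We have $\delta_N\ge\delta_2=1/2$, and as $N\to\infty$,*
$$\delta_N=2\ln N-3\ln\ln N+3-\ln(16\pi)+o(1).$$

Appendix A contains the proof. The corrections are large at ordinary image sizes. Taking $t=2.44$ in (1) gives $\delta_{1024}<8.5$, whereas $2\ln1024\approx13.9$.

## 4 Capacity of the restorer

### 4.1 Method

Let the columns of $U$ be an orthonormal basis of $W$, and identify $W$ with $\mathbb R^D$. Put $L_g=\sqrt{1-1/N}\,(T^gU)^\top$ and $H=I-\mathbf 1\mathbf 1^\top/N$. Definition 3.2 gives
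$$L_gL_g^\top=(1-\tfrac1N)I,\qquad\sum_gL_g=0,\qquad\Big|\tfrac1D\operatorname{tr}(L_gL_h^\top)-H_{gh}\Big|\le\Delta.\tag{2}$$
The proof uses nothing else about the group.

Let $A(x)$ be the $N\times D$ matrix with rows $(L_gx)^\top$. Let $X_1,\dots,X_S$ be independent standard Gaussian images, and write $A_s=A(X_s)$. Up to a constant factor, $A_sw$ is the score vector of $X_s$. By Gordan's theorem, either some filter restores the dataset, or there is a *certificate*: a nonzero $\nu\in(\mathcal C^\circ)^S$ with $\sum_sA_s^\top\nu_s=0$.

The law of $A_sw$ depends on the whole autocorrelation of $w$, which makes it difficult to control all filters at once. Instead we use a regularized convex program that produces approximate filters and approximate certificates as Lipschitz functions of the data. We whiten such a function by a deterministic matrix. Its autocorrelation then concentrates, and (2) shows that its scores on a fresh image behave like independent Gaussians with their mean removed.

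Gaussian integration by parts then shows that Lipschitz approximate filters are degenerate when $S\delta_N>D$, and Lipschitz approximate certificates are degenerate when $S\delta_N<D$. Two short arguments turn these statements into exact infeasibility and exact feasibility.

### 4.2 Existence and nonexistence of the restorer

Write $\delta=\delta_N$, $\ell=\ln(2N)$ and $\operatorname{avg}=S^{-1}\sum_{s=1}^S$. Put
$$\eta=\Delta+1/D,\qquad\varepsilon=\eta^{c},$$
where $c\in(0,1/2]$ is an absolute constant chosen in Appendix B. The letter $K$ denotes absolute constants that may change from line to line, and $a\lesssim b$ means $a\le K\ell^Kb$.

In the lemmas we assume $\varepsilon\le1/(K_0\ell)$ for a large absolute constant $K_0$. Since $\delta\le K\ell$, this gives $\varepsilon\le1/2$, $\eta\le\varepsilon^2$ and $\varepsilon D/\delta\ge8$.

The first lemma says that above the threshold the feasible filters form a thin cone. It is proved in Appendix C.

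**Lemma 4.1.** *If $(1+\varepsilon/2)D\le S\delta\le2D$, then $\mathcal K=\{w:A_sw\in\mathcal C\text{ for all }s\}$ satisfies $\mathbb E\,\delta(\mathcal K)\lesssim\varepsilon^3D$.*

The second gives an approximate restorer below the threshold. It is proved in Appendix D.

**Lemma 4.2.** *If $D/4\le S\delta\le(1-\varepsilon)D$, there are a random filter $w$ and random numbers $r_s\ge0$ such that $\mathbb E\operatorname{avg}r_s^2\lesssim\varepsilon^3$ and*
$$(A_sw)_0-(A_sw)_g\ge1-r_s\qquad\text{for all $s$ and all $g\ne0$.}$$

The third says that a certificate must involve many images. It is proved in Appendix E.

**Lemma 4.3.** *If $D/4\le S\delta\le D$, then with probability at least $1-K/D$ every certificate satisfies $S\sum_s|\nu_s|_1^2\lesssim\big(\sum_s|\nu_s|_1\big)^2$.*

Together they give the main result.

**Theorem 4.4.** *There are absolute constants $c,K>0$ with the following property. Let $W$ be a filter space of dimension $D$ and defect $\Delta$ for a group of order $N\ge2$, and let $\varepsilon=(\Delta+1/D)^c$. Let $p(S)$ be the probability that some $w\in W$ restores $S$ independent standard Gaussian images. Then*
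$$p(S)\ge1-K(\ln2N)^K\varepsilon\quad\text{if }\ S\le(1-\varepsilon)\frac D{\delta_N},$$
$$p(S)\le K(\ln2N)^K\varepsilon\quad\text{if }\ S\ge(1+\varepsilon)\frac D{\delta_N}.$$

*Proof.* We may assume $\varepsilon\le1/(K_0\ell)$, since otherwise both bounds are trivial for large $K$.

*Existence.* As $p$ is nonincreasing, it suffices to take $S=\lfloor(1-\varepsilon)D/\delta\rfloor$. Suppose that a certificate $\nu$ exists, and put $x_s=|\nu_s|_1/2$. Pairing it with the filter of Lemma 4.2 gives
$$0=\sum_s\langle\nu_s,A_sw\rangle\le\sum_sx_s(r_s-1),$$
so $|x|_1\le|x|\,|r|$. On the event of Lemma 4.3 this forces $1\lesssim\operatorname{avg}r_s^2$. Markov's inequality yields $1-p(S)\lesssim\varepsilon^3+1/D\lesssim\varepsilon$.

*Nonexistence.* Let $\mathcal K$ be the cone of Lemma 4.1 for the first $\lceil(1+\varepsilon/2)D/\delta\rceil$ images. There remain $m\ge\varepsilon D/(4\delta)$ images. For these, the vectors $Z_s=U^\top X_s$ are standard Gaussian and independent of $\mathcal K$.

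A restoring filter lies in $\mathcal K$. It also satisfies $\langle Z_s,w\rangle>0$, because its scores sum to zero. So if one exists, the nonnegative variable
$$F=\sup_{w\in\mathcal K,\,|w|\le1}\Big[\frac{|w|}{\sqrt{2\pi}}-\frac1m\sum_s(-\langle Z_s,w\rangle)_+\Big]$$
is at least $1/\sqrt{2\pi}$. Here the sum runs over the remaining images. For fixed $w$ the bracket has mean zero. Symmetrization and contraction [15] give $\mathbb E[F\mid\mathcal K]\le2\sqrt{\delta(\mathcal K)/m}$. Hence $p(S)\lesssim\sqrt{\varepsilon^3D/m}\lesssim\varepsilon$. ∎

## 5 Examples

### 5.1 Translation restoration

**Full filters.** Let $W$ consist of the filters with mean zero in each channel. Then $D=P(N-1)$ and $\operatorname{tr}(\Pi T^g)=-P$ for $g\ne0$, so $\Delta=0$. Since $N\le D+1$, the logarithms in Theorem 4.4 are absorbed by a smaller power of $D$.

The images need not be white. Let $X=x_0+\Sigma^{1/2}Z$, where $x_0$ is translation invariant and $\Sigma$ is positive definite and commutes with translations. Then $\langle T^gw,X\rangle=\langle T^g\Sigma^{1/2}w,Z\rangle$ for $w\in W$, and $\Sigma^{1/2}$ maps $W$ onto itself. This proves the following.

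**Corollary 5.1.** *There are absolute constants $c,K>0$ with the following property. Draw $S$ independent images from a nondegenerate stationary Gaussian distribution on a periodic grid with $N\ge2$ pixels and $P$ channels, and let $D=P(N-1)$. With probability at least $1-KD^{-c}$, a one-layer restorer exists if $S\le(1-D^{-c})D/\delta_N$, and does not exist if $S\ge(1+D^{-c})D/\delta_N$.*

The pose of an image carries $\ln N$ nats, so a large filter stores asymptotically half a nat per weight.

**Local kernels.** Suppose that filters are supported on a set $\Omega$ of $k<N$ pixels. Subtracting channel means gives a filter space with $D=Pk$. In each channel its projection is
$$\operatorname{diag}(\mathbf 1_\Omega)+\frac{\mathbf 1_{\Omega^c}\mathbf 1_{\Omega^c}^\top}{N-k}-\frac{\mathbf 1\mathbf 1^\top}N.$$
For $g\ne0$ it follows that
$$\frac{\operatorname{tr}(\Pi T^g)}D=-\frac{|\Omega^c\cap(\Omega+g)|}{k(N-k)}\in\Big[-\frac2N,0\Big],$$
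so $\Delta\le1/(N-1)$. For white images the threshold is therefore $(1+o(1))Pk/\delta_N$ whenever $N\to\infty$ and $Pk\ge(\ln N)^K$ for a large absolute $K$. The shape of the kernel does not matter.

### 5.2 Other groups

**Translations and rotations.** Let $G$ be generated by the translations and quarter turns of a $q\times q$ periodic grid, $q\ge3$, so that $N=4q^2$. For filters with mean zero in each channel, $D=P(q^2-1)$. A nonidentity element fixes at most four pixels, so $\Delta\le4/(q^2-1)$. For white images the threshold is $P(q^2-1)/\delta_{4q^2}$. Recovering the rotation as well as the shift thus costs $2\ln4+o(1)$ further weights per image.

**Signs.** For $G=\{\pm I\}$ and $W=\mathbb R^D$ we have $\Delta=0$ and $\delta_2=1/2$, which recovers Cover's value $2D$.

**Large defect.** Some condition on $W$ is necessary. If an element $g\ne0$ fixes every filter in $W$, then no image can be restored, however large $D$ is.

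## 6 Conclusion

One circular filter restores $P(N-1)/\delta_N$ stationary Gaussian images, up to a polynomially small relative error. This number does not depend on the power spectrum of the images or the shape of the grid. The proof applies to every Gaussian block satisfying (2), including blocks with more rows than unknowns.

The exponent $c$ is small and the constants are not optimized, so the theorem gives no numerical guarantee at small image sizes. The proof also relies on Gaussian integration by parts, and it does not establish the threshold for other pixel distributions.

## A Proof of Proposition 3.4

The cone $\mathcal C$ lies in the half-space $y_0\ge y_1$ and equals it when $N=2$. This gives the first claim.

Let $t>0$ solve $t=(N-1)\mathbb E(Z_1-t)_+$, and let $\varphi$ be the Gaussian density. Then $t\to\infty$ and $\mathbb E(Z_1-t)_+^j\sim j!\,\varphi(t)/t^{j+1}$. Hence $(N-1)\varphi(t)\sim t^3$, which gives
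$$t^2=2\ln N-3\ln\ln N-\ln(16\pi)+o(1).$$
It remains to show $\delta_N=t^2+3+o(1)$.

For $g\ne0$ put $\nu_g=(Z_g-t)_+$, and let $m=\sum\nu_g$ and $q=\sum\nu_g^2$. The moment asymptotics give $\mathbb Em=t$, $\mathbb E(m-t)^4=O(1)$, and $q\to2$ in $L^2$. Using this $t$ in (1) proves the upper bound.

For the lower bound, consider the event that $|m-t|\le t^{3/4}$ and $|Z_0|\le t^{3/4}$. It has probability $1-O(t^{-3})$, and on it $\alpha=(t-Z_0)/m$ tends to $1$ uniformly. The vector $\lambda=\alpha\sum\nu_g(e_g-e_0)$ lies in $\mathcal C^\circ$, so
$$\operatorname{dist}^2(Z,\mathcal C)\ge2\langle\lambda,Z\rangle-|\lambda|^2=(t-Z_0)^2+(2\alpha-\alpha^2)q.$$
Since $m$ and $Z_0$ are independent, integration over this event gives $t^2+3-o(1)$. ∎

## B Auxiliary lemmas

From now on $D/4\le S\delta\le2D$, so $S\lesssim D\lesssim S$. We write $\tilde O(a)$ for a quantity of absolute value $\lesssim a$.

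A quantity is *negligible* if it is $\tilde O(\varepsilon^{-K}\eta^{1/K})$ with $K$ independent of $c$. The square root of a negligible quantity is negligible. Only finitely many such bounds occur below, and we choose $c$ so small that each is $\tilde O(\varepsilon^4)$.

For a matrix or tensor, $\|\cdot\|_1$ is the sum of the absolute values of its entries. The trace norm is $\|\cdot\|_*$. Let $A$ be a copy of $A_1$, and for a deterministic $N\times N$ matrix $\Lambda$ put
$$\Gamma(\Lambda)=\mathbb E[A^\top\Lambda A]=\sum_{g,h}\Lambda_{gh}L_gL_h^\top.$$
By (2) and the usual bound on Gaussian maxima, for deterministic arguments and fixed $k$,
$$|A(x)w|_\infty\le|x||w|,\qquad(\mathbb E|Aw|_\infty^k)^{1/k}\lesssim|w|,\qquad\|\Gamma(\Lambda)\|_{\rm op}\le\|\Lambda\|_1.\tag{3}$$
If $\lambda$ has sum zero, then also
$$\big|D^{-1}\mathbb E\langle A^\top\lambda,A^\top\nu\rangle-\langle\lambda,\nu\rangle\big|\le\Delta|\lambda|_1|\nu|_1.\tag{4}$$
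Let $u=He_0$. By (2), $\Gamma(H)=(N-1)I$ and $\Gamma(uu^\top)=L_0L_0^\top=|u|^2I$. Hence
$$\Gamma(\Lambda)=(\operatorname{tr}\Lambda)I\qquad\text{for }\Lambda\in\operatorname{span}\{H,uu^\top\}.\tag{5}$$

### B.1 A smooth projection

**Lemma B.1.** *Let $\beta=\varepsilon^{-8}$. There is a smooth map $\pi:\mathbb R^N\to\mathcal C^\circ$ with $z-\pi(z)\in\mathcal C$, which commutes with permutations fixing $0$ and is unchanged by adding multiples of $\mathbf 1$ to $z$. With $R=|z|_\infty+\ell$, it satisfies*
$$|\pi(z)|_1\le4R,\qquad\|\nabla^j\pi(z)\|_1\le K(\beta R)^K\quad(j=1,2,3),$$
$$|\pi(z)-\operatorname{proj}_{\mathcal C^\circ}z|^2\le-\langle\pi(z),z-\pi(z)\rangle\le7R\ell/\beta.$$

*Proof.* Let $f(x)=\beta^{-1}\ln(1+e^{\beta x})$. Then $f>0$, $f(x)-x=f(-x)$, and $|f^{(j)}|\le\beta^jf$ for $j\le3$. The function
$$\Phi(z,t)=t-z_0-\sum_{g\ne0}f(z_g-t)$$
has $\partial_t\Phi\ge1$, so it has a unique root $t=t(z)$, which is smooth. Put $m=t-z_0$, $\pi_0=-m$, and $\pi_g=f(z_g-t)$ for $g\ne0$.

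Then $\pi\in\mathcal C^\circ$ has the stated symmetries, and $z_g-\pi_g\le t=z_0-\pi_0$. Since $\Phi(z,R+1)>0$, we have $0<m\le2R$, and $|\pi|_1=2m$.

At $(z,t(z))$, the partial derivatives of $\Phi$ of order $j\le3$ have total absolute value at most $2+(2\beta)^jm$. Differentiate $\Phi(z,t(z))=0$ up to three times. Each entry of $\nabla^jt$ is $-1/\partial_t\Phi$ times a sum of boundedly many products of derivatives of $\Phi$ and lower derivatives of $t$. In each product, every differentiation index occurs in exactly one factor, so the sum over indices factorizes. Induction gives $\|\nabla^jt\|_1\le K(\beta R)^K$. The chain rule and $\sum_{g\ne0}|f^{(j)}(z_g-t)|\le\beta^jm$ give the same bound for $\pi$.

With $x_g=z_g-t$, we have $-\langle\pi,z-\pi\rangle=\sum_{g\ne0}f(x_g)f(-x_g)$. The terms with $x_g\ge-2\ell/\beta$ total at most $3\ell m/\beta$. Every other term is at most $\beta^{-2}e^{-y}(1+y)\le1/(N\beta^2)$, where $y=-\beta x_g>2\ell$. This proves the last inequality.

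Finally, let $\pi^*=\operatorname{proj}_{\mathcal C^\circ}z$. Then $z-\pi^*\in\mathcal C$ and $\langle\pi^*,z-\pi^*\rangle=0$, so
$$|\pi-\pi^*|^2=\langle\pi,z-\pi^*\rangle+\langle\pi^*,z-\pi\rangle-\langle\pi,z-\pi\rangle\le-\langle\pi,z-\pi\rangle.\qquad∎$$

### B.2 Stable random vectors

Consider random vectors $v\in\mathbb R^D$ that are functions of $X=(X_1,\dots,X_S)$ and of independent auxiliary standard Gaussians. Call $v$ *stable* if $\mathbb E|v|^2\lesssim\varepsilon^{-K}$ and its Lipschitz constant in all these variables satisfies $\operatorname{Lip}(v)\lesssim\varepsilon^{-K}D^{-1/2}$. Call it *white* if $\mathbb Evv^\top=I/D$.

Fix independent copies $X_s'$ of the images. Let $v^s$ be $v$ with $X_s$ replaced by $X_s'$. It has the law of $v$ and is independent of $X_s$. The Jacobian of $v$ has rank at most $D$, so the Gaussian Poincaré inequality in each $X_s$ gives, for stable $v$,
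$$\sum_s\mathbb E|v-v^s|^2\le2D\operatorname{Lip}(v)^2\lesssim\varepsilon^{-K}.\tag{6}$$

For any square-integrable random $\zeta\in\mathbb R^D$, define its *spread* by
$$\operatorname{sp}(\zeta)=D^{-1/2}\operatorname{tr}\big[(\mathbb E\zeta\zeta^\top)^{1/2}\big]\le(\mathbb E|\zeta|^2)^{1/2}.$$

**Lemma B.2.**

*(a) $|\operatorname{sp}(\zeta)-\operatorname{sp}(\zeta')|^2\le\min\{\mathbb E|\zeta-\zeta'|^2,\ \|\mathbb E\zeta\zeta^\top-\mathbb E\zeta'\zeta'^\top\|_*\}$.*

*(b) If $\mathbb E\zeta'\zeta'^\top\preceq\sigma^2I/D+\Xi$, then $|\mathbb E\langle\zeta,\zeta'\rangle|\le\sigma\operatorname{sp}(\zeta)+(\|\Xi\|_*\,\mathbb E|\zeta|^2)^{1/2}$.*

*(c) For every stable $w$ there is a stable white $v$ with $\mathbb E\langle v,w\rangle\ge\operatorname{sp}(w)-\varepsilon^4$.*

*Proof.* In every orthonormal basis, $\operatorname{sp}(\zeta)\le D^{-1/2}\sum_i(\mathbb E\zeta_i^2)^{1/2}$, with equality in an eigenbasis of $\mathbb E\zeta\zeta^\top$. Work in such an eigenbasis, and recall that $\sum_i|\Xi_{ii}|\le\|\Xi\|_*$ for every matrix $\Xi$.

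For (a), the difference $(\mathbb E\zeta_i'^2)^{1/2}-(\mathbb E\zeta_i^2)^{1/2}$ is at most both $(\mathbb E(\zeta_i-\zeta_i')^2)^{1/2}$ and $|\mathbb E\zeta_i^2-\mathbb E\zeta_i'^2|^{1/2}$. Sum over $i$, apply Cauchy–Schwarz, and then exchange $\zeta$ and $\zeta'$.

For (b), sum the bounds $|\mathbb E\zeta_i\zeta_i'|\le(\mathbb E\zeta_i^2)^{1/2}(\sigma D^{-1/2}+|\Xi_{ii}|^{1/2})$.

For (c), let $Z$ be a new standard Gaussian vector in $\mathbb R^D$, and put
$$Q=(\mathbb Eww^\top+\varepsilon^8I/D)^{1/2},\qquad v=D^{-1/2}Q^{-1}(w+\varepsilon^4D^{-1/2}Z).$$
Then $v$ is white, and it is stable because $\|Q^{-1}\|_{\rm op}\le\varepsilon^{-4}\sqrt D$. Moreover,
$$\mathbb E\langle v,w\rangle=D^{-1/2}\operatorname{tr}Q-\varepsilon^8D^{-3/2}\operatorname{tr}Q^{-1}\ge\operatorname{sp}(w)-\varepsilon^4.\qquad∎$$

The next lemma is where $\delta_N$ enters.

**Lemma B.3.** *Let $v$ be stable and white, let $w$ be a random vector with $|w|\le1$, and let $A$ be independent of $(v,w)$. Then $\mathbb E|\pi(Av)|_1^2\lesssim1$, and*
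$$\mathbb E\langle\pi(Av),Aw\rangle=\delta\,\mathbb E\langle v,w\rangle+\tilde O(\varepsilon^4),\qquad\big\|\Gamma\big(\mathbb E\,\pi(Av)\pi(Av)^\top\big)-\delta I\big\|_{\rm op}\lesssim\varepsilon^4.$$

*Proof.* The first claim follows from Lemma B.1 and (3).

Let $Z$ be standard Gaussian in $\mathbb R^N$. Put $B=\mathbb E\pi(Z)\pi(Z)^\top$ and $J=\mathbb E\nabla\pi(Z)$, where $(\nabla\pi)_{gh}=\partial_h\pi_g$. Both matrices have zero row and column sums and are invariant under permutations fixing $0$. Such matrices are spanned by $H$ and $uu^\top$. By Lemma B.1, both $\operatorname{tr}B=\mathbb E|\pi(Z)|^2$ and $\operatorname{tr}J=\mathbb E\langle\pi(Z),Z\rangle$ equal $\delta+\tilde O(\varepsilon^4)$. By (5), both $\Gamma(B)$ and $\Gamma(J)$ have the form $(\delta+\tilde O(\varepsilon^4))I$.

Given $v$, the vector $Av$ is Gaussian with covariances $v^\top L_gL_h^\top v$. Put
$$\gamma=\max_{g,h}|v^\top L_gL_h^\top v-H_{gh}|.$$
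Since $v$ is white, (2) shows that the mean of each covariance is within $\Delta$ of $H_{gh}$. Each covariance equals $(f_+^2-f_-^2)/4$, where $f_\pm=|(L_g\pm L_h)^\top v|$. These functions are $2\operatorname{Lip}(v)$-Lipschitz and have second moment at most $4$. Gaussian concentration and a union bound over $g,h$ show that $(\mathbb E\gamma^2)^{1/2}$ is negligible. Concentration also bounds every fixed moment of $|v|$ by $\tilde O(\varepsilon^{-K})$.

For a smooth $\psi$ with polynomially bounded derivatives up to order two, Gaussian interpolation gives, for fixed $v$,
$$\mathbb E_A\psi(Av)-\mathbb E\psi(HZ)=\frac12\int_0^1\sum_{g,h}(v^\top L_gL_h^\top v-H_{gh})\,\mathbb E_{A,Z}\,\partial_g\partial_h\psi\big(\sqrt t\,Av+\sqrt{1-t}\,HZ\big)\,dt.$$
Apply this to every entry of $\pi\pi^\top$ and of $\nabla\pi$, and sum the absolute values. These functions agree at $HZ$ and $Z$. Lemma B.1 and (3) therefore give
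$$\|\mathbb E_A\pi(Av)\pi(Av)^\top-B\|_1+\|\mathbb E_A\nabla\pi(Av)-J\|_1\lesssim\varepsilon^{-K}(1+|v|)^K\gamma.$$
The right side has negligible mean, also after multiplication by $|v|$.

Gaussian integration by parts gives $\mathbb E_A\langle\pi(Av),Aw\rangle=w^\top\Gamma(\mathbb E_A\nabla\pi(Av))\,v$. Both remaining claims now follow from the last bound in (3). ∎

### B.3 Integration by parts

Below, $\nabla_X$ is the gradient in all the images and $\nabla_s$ is the gradient in $X_s$. Auxiliary variables, including the copies $X_s'$, are held fixed.

**Lemma B.4.** *Let $\lambda_1,\dots,\lambda_S\in\mathbb R^N$ be square-integrable and locally Lipschitz in $X$. Suppose that $d_s=\sum_g|\nabla_X\lambda_{s,g}|$ satisfies $\operatorname{avg}\mathbb Ed_s^2\lesssim\varepsilon^{-K}$. Put*
$$b=\operatorname{avg}\sum_gL_g\nabla_s\lambda_{s,g},\qquad\xi=\operatorname{avg}A_s^\top\lambda_s-b,\qquad\Lambda=\operatorname{avg}\mathbb E\lambda_s\lambda_s^\top.$$
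*Then the following quantities are negligible:*

*(a) $\|\mathbb E\xi\xi^\top-\Gamma(\Lambda)/S\|_*$;*

*(b) $\mathbb E\langle b,w\rangle-\operatorname{avg}\mathbb E\langle\lambda_s,A_sw^s\rangle$, for stable $w$.*

*Proof.* The second-order Stein identity [19, Proposition 1.3.1], see also [4], states the following. If $X$ is standard Gaussian and the vector fields $F,F'$ and their weak derivatives are square-integrable, then
$$\mathbb E\big[(\langle F,X\rangle-\operatorname{div}F)(\langle F',X\rangle-\operatorname{div}F')\big]=\mathbb E\langle F,F'\rangle+\mathbb E\operatorname{tr}(\nabla F\,\nabla F').$$
The $i$-th coordinate of $S\xi$ has this form, for the field whose $s$-th block is the $i$-th column of $\sum_g\lambda_{s,g}L_g^\top$. Thus
$$S^2\,\mathbb E\xi\xi^\top=S\,\Gamma(\Lambda)+\mathbb E\sum_{s,r,g,h}(L_g\nabla_s\lambda_{r,h})(L_h\nabla_r\lambda_{s,g})^\top.$$
Put $d_{sr}=\sum_g|\nabla_r\lambda_{s,g}|$. The last sum has trace norm at most
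$$\sum_{s,r}d_{rs}d_{sr}\le\sum_{s,r}d_{sr}^2\le\sum_sd_s^2,$$
where the final step is Minkowski's inequality. Dividing by $S^2$ proves (a).

Let $b_s=\sum_gL_g\nabla_s\lambda_{s,g}$, so that $|b_s|\le d_s$. Since $w^s$ does not depend on $X_s$, integration by parts in $X_s$ gives $\mathbb E\langle b_s,w^s\rangle=\mathbb E\langle\lambda_s,A_sw^s\rangle$. The quantity in (b) therefore has absolute value at most $\operatorname{avg}\mathbb E\,d_s|w-w^s|$. By (6) and Cauchy–Schwarz, this is $\lesssim\varepsilon^{-K}S^{-1/2}$. ∎

### B.4 A regularized program

Put $\mu=\varepsilon^8$ and $p=1+1/\ell$. On $\mathbb R^N$ we have $|\lambda|_p\le|\lambda|_1\le3|\lambda|_p$. The function $\frac12|\cdot|_p^2$ is $(p-1)$-strongly convex with respect to $|\cdot|_p$ [2].

For $\kappa\in\{0,1\}$ and $\theta\in\mathbb R^D$ with $|\theta|\le1$, define on $\mathbb R^D\times(\mathcal C^\circ)^S$
$$\Psi(w,\lambda)=\operatorname{avg}\Big[\langle\lambda_s,A_sw-\kappa e_0\rangle-\tfrac12|\lambda_s|_p^2\Big]+\mu\Big(\tfrac12|w|^2-\langle\theta,w\rangle\Big).$$
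This is strongly convex in $w$ and strongly concave in $\lambda$, so it has a unique saddle point $(w,\lambda)$. Write $a_s=-\lambda_{s,0}$.

**Lemma B.5.** *The saddle point satisfies*
$$\operatorname{avg}A_s^\top\lambda_s=\mu(\theta-w),\tag{7}$$
$$\langle\nu,A_sw-\kappa e_0\rangle\le|\nu|_p|\lambda_s|_p\qquad(\nu\in\mathcal C^\circ),\tag{8}$$
$$\operatorname{avg}|\lambda_s|_p^2+\mu|w|^2=\kappa\operatorname{avg}a_s+\mu\langle\theta,w\rangle\le\kappa+\mu|\theta|^2.\tag{9}$$
*If $(\hat w,\hat\lambda)$ is the saddle point for other data $(\hat X,\hat\theta)$, then*
$$|w-\hat w|+\big(\operatorname{avg}|\lambda_s-\hat\lambda_s|_1^2\big)^{1/2}\lesssim\varepsilon^{-K}\big(S^{-1/2}|X-\hat X|+|\theta-\hat\theta|\big).\tag{10}$$

*Proof.* Equation (7) is stationarity in $w$. Maximizing first over the length of $\lambda_s$ and then over its direction gives (8), with equality at $\nu=\lambda_s$. Pairing (7) with $w$ gives the identity in (9). The inequality there follows from $2\kappa a_s\le\kappa+|\lambda_s|_p^2$ and $2\langle\theta,w\rangle\le|\theta|^2+|w|^2$.

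The optimality conditions for $\lambda_s$ and $\hat\lambda_s$ give
$$\ell^{-1}|\lambda_s-\hat\lambda_s|_p^2\le\langle\lambda_s-\hat\lambda_s,A_sw-\hat A_s\hat w\rangle.$$
Average over $s$, and use the two versions of (7) paired with $w-\hat w$. With $E_s=A(X_s-\hat X_s)$, the result is
$$\ell^{-1}\operatorname{avg}|\lambda_s-\hat\lambda_s|_p^2+\mu|w-\hat w|^2\le\operatorname{avg}\big[\langle\lambda_s-\hat\lambda_s,E_s\hat w\rangle-\langle\hat\lambda_s,E_s(w-\hat w)\rangle\big]+\mu\langle\theta-\hat\theta,w-\hat w\rangle.$$
Bound the terms containing $E_s$ by the first inequality in (3), and apply Cauchy–Schwarz in $s$. Since (9) bounds $\hat w$ and $\hat\lambda$, this gives (10). ∎

## C Proof of Lemma 4.1

Take $\kappa=0$. Let $\theta$ be the projection of $D^{-1/2}Z$ onto the unit ball, where $Z\in\mathbb R^D$ is an auxiliary standard Gaussian. By (9) and (10), the saddle point has $|w|\le1$ and $\operatorname{avg}|\lambda_s|_p^2\le\varepsilon^8$, and $w$ is stable. We first show that $\operatorname{sp}(w)$ is small.

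Let $v$ be given by Lemma B.2(c), and put $\pi_s=\pi(A_sv^s)\in\mathcal C^\circ$. By (8) and Lemma B.3,
$$\operatorname{avg}\mathbb E\langle\pi_s,A_sw\rangle\le\operatorname{avg}\mathbb E|\pi_s|_1|\lambda_s|_p\lesssim\varepsilon^4.\tag{11}$$

Lemma B.4 applies to the family $(\pi_s)$. Indeed,
$$\sum_g|\nabla_X\pi_{s,g}|\le\|\nabla\pi(A_sv^s)\|_1\Big(|v^s|+\operatorname{Lip}(v)\max_h|L_hX_s|\Big),$$
and every fixed $L^k$ norm of $\max_h|L_hX_s|$ is $\lesssim\sqrt D$. With $b,\xi,\Lambda$ defined for this family, the left side of (11) is $\mathbb E\langle b,w\rangle+\mathbb E\langle\xi,w\rangle$.

The pair $(v^s,w^s)$ has the law of $(v,w)$ and is independent of $A_s$. Lemmas B.4(b), B.3 and B.2(c) give
$$\mathbb E\langle b,w\rangle=\delta\,\mathbb E\langle v,w\rangle+\tilde O(\varepsilon^4)\ge\delta\operatorname{sp}(w)-\tilde O(\varepsilon^4).$$
Lemma B.3 also gives $\Gamma(\Lambda)\preceq(\delta+\tilde O(\varepsilon^4))I$. By Lemmas B.4(a) and B.2(b),
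$$|\mathbb E\langle\xi,w\rangle|\le\sqrt{\delta D/S}\,\operatorname{sp}(w)+\tilde O(\varepsilon^4).$$
The hypothesis on $S$ implies $\sqrt{\delta D/S}\le\delta(1+\varepsilon/2)^{-1/2}\le\delta(1-\varepsilon/6)$. Inserting both estimates into (11) gives $\operatorname{sp}(w)\lesssim\varepsilon^3$. Since $\mathbb E\theta\theta^\top\preceq I/D$, Lemma B.2(b) yields
$$\mathbb E\langle\theta,w\rangle\lesssim\varepsilon^3.$$

Now let $w_0=\operatorname{proj}_{\mathcal K}\theta$. By (9), the saddle value is $-\mu\langle\theta,w\rangle/2$. It is at most $\Psi(w_0,\lambda)$, which is at most $-\mu|w_0|^2/2$ because $A_sw_0\in\mathcal C$. Hence $|w_0|^2\le\langle\theta,w\rangle$.

Finally, $\theta$ is rotationally invariant and independent of $X$, so
$$\mathbb E\big[|w_0|^2\mid X\big]=\mathbb E|\theta|^2\cdot\delta(\mathcal K)/D.$$
The inequality $\min(1,x)\ge x-x^2/4$, applied to $x=|Z|^2/D$, gives $\mathbb E|\theta|^2\ge1/4$. Therefore $\mathbb E\,\delta(\mathcal K)\lesssim\varepsilon^3D$. ∎

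## D Proof of Lemma 4.2

Take $\kappa=1$ and $\theta=0$, and put $r_s=2|\lambda_s|_p$. The required inequalities follow from (8) with $\nu=e_g-e_0$. By (9) and (7), for every dataset,
$$\operatorname{avg}|\lambda_s|_p^2\le\operatorname{avg}a_s\le1,\qquad|\operatorname{avg}A_s^\top\lambda_s|=\mu|w|\le\varepsilon^4.\tag{12}$$
It suffices to prove $\mathbb E\operatorname{avg}a_s\lesssim\varepsilon^3$.

**Smoothing.** Let $\tau=\varepsilon^4$ and $\rho=\sqrt{1-\tau^2}$. Let $Y$ be an independent copy of $X$, write $\tilde X=\rho X+\tau Y$, and put
$$\bar\lambda_s(X)=\mathbb E_Y\lambda_s(\tilde X)\in\mathcal C^\circ.$$
Integration by parts in $Y$ gives $\nabla_X\bar\lambda_{s,g}=(\rho/\tau)\,\mathbb E_Y[\lambda_{s,g}(\tilde X)Y]$. Let $y_g$ be a unit vector in the direction of this gradient. It does not depend on $Y$, so
$$\sum_g|\nabla_X\bar\lambda_{s,g}|\le\tau^{-1}\mathbb E_Y\Big[|\lambda_s(\tilde X)|_1\max_g|\langle y_g,Y\rangle|\Big]\lesssim\tau^{-1}\big(\mathbb E_Y|\lambda_s(\tilde X)|_1^2\big)^{1/2}.$$
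By (12), Lemma B.4 applies to $(\bar\lambda_s)$. Let $b,\xi,\Lambda$ be defined for this family.

For a unit vector $x\in\mathbb R^D$,
$$\langle x,b\rangle=(\rho/\tau)\operatorname{avg}\mathbb E_Y\langle A(Y_s)x,\lambda_s(\tilde X)\rangle.$$
Cauchy–Schwarz, (3) and (12) give $|b|\lesssim1/\tau$. The same estimate applied to differences, together with (10), shows that $b$ is stable.

Since $A(\cdot)$ is linear,
$$\mathbb E_Y\operatorname{avg}A(\tilde X_s)^\top\lambda_s(\tilde X)=\rho\operatorname{avg}A_s^\top\bar\lambda_s+(\tau^2/\rho)\,b.$$
The left side has norm at most $\varepsilon^4$ by (12). Therefore
$$|b+\xi|=|\operatorname{avg}A_s^\top\bar\lambda_s|\lesssim\varepsilon^4.\tag{13}$$

**The spread is small.** Let $j$ be uniform on $\{1,\dots,S\}$ and let $A$ be a fresh block, independent of each other and of everything else. Put $\zeta=S^{-1/2}A^\top\bar\lambda_j$. Then $\mathbb E\zeta\zeta^\top=\Gamma(\Lambda)/S$, and $\operatorname{sp}(\zeta)\lesssim1$ by (3) and (12). Lemmas B.4(a) and B.2(a), together with (13), give
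$$\operatorname{sp}(\zeta)=\operatorname{sp}(b)+\tilde O(\varepsilon^4).$$

Apply Lemma B.2(c) to $b$, obtaining $v$, and put $\pi_s=\pi(A_sv^s)$. Since $A_sv^s-\pi_s\in\mathcal C$ and $\bar\lambda_s\in\mathcal C^\circ$, Lemma B.4(b) yields
$$\operatorname{sp}(\zeta)\le\operatorname{avg}\mathbb E\langle\bar\lambda_s,A_sv^s\rangle+\tilde O(\varepsilon^4)\le\operatorname{avg}\mathbb E\langle\bar\lambda_s,\pi_s\rangle+\tilde O(\varepsilon^4).$$
By (4), the last average equals $\mathbb E\langle\zeta,\zeta'\rangle+\tilde O(\Delta)$, where $\zeta'=S^{1/2}D^{-1}A^\top\pi_j$. By Lemma B.3,
$$\mathbb E\zeta'\zeta'^\top\preceq\big(S\delta/D+\tilde O(\varepsilon^4)\big)I/D.$$
As $S\delta/D\le1-\varepsilon$, Lemma B.2(b) gives
$$\operatorname{sp}(\zeta)\le\sqrt{1-\varepsilon}\,\operatorname{sp}(\zeta)+\tilde O(\varepsilon^4).$$
Hence $\operatorname{sp}(\zeta)\lesssim\varepsilon^3$.

**The mean violation is small.** Put $\zeta''=S^{1/2}D^{-1}A^\top u$. By (5) and $S\le2D$, we have $\mathbb E\zeta''\zeta''^\top\preceq2I/D$. The dataset $\tilde X$ has the law of $X$, so $\mathbb Ea_s=-\mathbb E\langle\bar\lambda_s,u\rangle$. By (4) and Lemma B.2(b),
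$$\mathbb E\operatorname{avg}a_s=-\mathbb E\langle\zeta,\zeta''\rangle+\tilde O(\Delta)\le\sqrt2\operatorname{sp}(\zeta)+\tilde O(\Delta)\lesssim\varepsilon^3.\qquad∎$$

## E Proof of Lemma 4.3

Let $k=\min\{S,\lfloor c_2D/\ell\rfloor\}$, where $c_2>0$ is a small absolute constant. The standing assumption on $\varepsilon$ gives $k\ge1$, and $S/k\lesssim1$.

For $\alpha,\alpha'\in\mathbb R^S$ and labels $g(s)\ne0$, consider the bilinear form
$$M(\alpha,\alpha')=\Big\langle\sum_s\alpha_sL_0X_s,\ \sum_s\alpha_s'(L_0-L_{g(s)})X_s\Big\rangle.$$
By (2), its mean is $D\sum_s\alpha_s\alpha_s't_s$ with $|t_s-1|\le\Delta\le1/2$.

For fixed unit vectors $\alpha,\alpha'$, the two sums are jointly Gaussian in $\mathbb R^D$, with covariances at most $I$ and $4I$. Polarization and Gaussian concentration give
$$\mathbb P\big(|M-\mathbb EM|>D/8\big)\le4e^{-c_1D}$$
for an absolute $c_1>0$.

Take a union bound over pairs of supports of size $k$, over $1/4$-nets of the two unit spheres, and over the labels on the second support. There are at most $(9eS/k)^{2k}N^k$ choices. Since $S\le2D$, this is at most $e^{c_1D/2}$ when $c_2$ is small. The norm of a bilinear form is at most twice its maximum absolute value on such nets. So with probability at least $1-4e^{-c_1D/2}\ge1-K/D$,
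$$|M(\alpha,\alpha')-\mathbb EM(\alpha,\alpha')|\le\tfrac D4|\alpha||\alpha'|\tag{14}$$
for all $k$-sparse $\alpha,\alpha'$ and all labels.

Fix a dataset satisfying (14) and a certificate $\nu$, and put $x_s=|\nu_s|_1/2$. Sort the entries of $x$ in decreasing order and split them into consecutive blocks of size $k$, the last possibly shorter. This writes $x=x^{(0)}+x^{(1)}+\cdots$ with
$$\sum_{i\ge1}|x^{(i)}|\le|x|_1/\sqrt k.$$

For each $s$ with $x_s>0$, choose the label $g(s)=g$ with probability $\nu_{s,g}/x_s$. Averaged over these labels, $\sum_iM(x^{(0)},x^{(i)})$ is zero, because $\sum_sA_s^\top\nu_s=0$. For every choice of labels, (14) bounds this sum from below by
$$\tfrac D2|x^{(0)}|^2-\tfrac D4|x^{(0)}|\big(|x^{(0)}|+|x|_1/\sqrt k\big).$$
It follows that $|x^{(0)}|\le|x|_1/\sqrt k$. Hence $|x|\le2|x|_1/\sqrt k$, and $S|x|^2\lesssim|x|_1^2$. ∎
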